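\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\ol}{\overline}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1:}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Random Energy Models and the Marriage Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simple proof of the almost sure large deviation principle of
Jana and Rao for random energy models with external field. The spins
form finitely many blocks of positive proportion, and the driving
distributions have convex rate functions. Hall's marriage theorem takes
the place of the second moment calculation. We obtain the full principle
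when the rate functions are good and the weak principle in general. An
example shows that the full principle can fail without goodness.
\end{abstract}

\section{Introduction}

The aim of this note is to give a simpler proof of the main theorem of
Jana and Rao \cite[Theorem 5.1]{JR}. That theorem is an almost sure
large deviation principle (LDP) for the empirical measure of the
energies in a general random energy model, driven by distributions with
convex rate functions. Its substantial half is the lower bound. In
\cite{JR,J}, and in the Gaussian and Sanov type versions \cite{BK,KS},
this comes from a variance, expanded over all the ways in which two
configurations can overlap.

We construct the required configurations instead. Each term of the
Hamiltonian is allotted some spins, and with these the terms are brought
near their prescribed values one after another. The inequalities
describing the domain of the rate function turn out to be Hall's
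condition for such an allotment to exist. The only probability left to
compute is that of independent trials all failing. We also do without a
special base of boxes on which exponential rates exist. The upper bound
is the usual first moment argument.

Our terminology is that of \cite{DZ}, with speed $N$. A rate function is
lower semicontinuous, and it is \emph{good} if its level sets are
compact. The \emph{weak} LDP asks for the upper bound on compact sets
only. Goodness is part of the definition in \cite{DE}, and \cite{JR}
refers to both books. We prove the LDP for good rate functions and the
weak LDP in general. Remark 1 in Section 6 shows that this distinction
is unavoidable.

The models are taken in order of increasing generality, each bringing in
one ingredient. The whole proof of the main result, Theorem \ref{main},
consists of Lemmas \ref{repair} and \ref{hall} and the four steps of
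Section 5. The other theorems are deduced at the end of that section.

\section{Random Energy Model (REM)}

Let $(\la_N)$ be probabilities on $\R$ satisfying the LDP with a convex
rate function $\cI$. Let $\mu_N$ be the empirical measure of $2^N$
independent random variables with law $\la_N$. Here and below, nothing
is assumed about the dependence between different values of $N$.

\begin{thm}\label{rem}
Almost surely, $(\mu_N)$ satisfies the LDP with the rate function that
equals $\cI$ on $\{\cI\le\log2\}$ and $\infty$ elsewhere.
\end{thm}

The idea behind our lower bound can already be seen here. Take an
interval $\Delta$ with $q=\la_N(\Delta)>0$, put
$d=\lceil\log_2(N/q)\rceil$, and suppose that $d\le N$. Cut the
variables into $2^{N-d}$ groups of size $2^d$. A given group misses
$\Delta$ with probability $(1-q)^{2^d}\le e^{-N}$. So, outside an event
of probability at most $(2/e)^N$, every group hits $\Delta$, and
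$\mu_N(\Delta)\ge2^{-d}\ge q/(2N)$. We have spent $d$ spins on hitting
$\Delta$, and the other $N-d$ remain free.

The model is due to Derrida \cite{D1}. Large deviation treatments of it
go back to Eisele \cite{E} and to Dorlas and Wedagedera \cite{DW}.

\section{Generalized Random Energy Model (GREM)}

From now on $I=\{1,\dots,n\}$ is fixed. A configuration
$\si\in\{+1,-1\}^N$ is cut into blocks $\si_1,\dots,\si_n$ of lengths
$k(1,N),\dots,k(n,N)$, and we assume throughout that
\[
k(i,N)/N\longrightarrow p_i>0\qquad(i\in I).
\]
For $j\in I$, let $(\la_N^j)$ satisfy the LDP on $\R$ with a convex rate
function $\cI_j$. For each $N$ take independent random variables
$\xi(j,\si_1\cdots\si_j)$, those of level $j$ having law $\la^j_N$. Let
$\mu_N$ be the empirical measure of the $2^N$ vectors
$(\xi(j,\si_1\cdots\si_j))_{j\in I}$.

\begin{thm}\label{grem}
Almost surely, $(\mu_N)$ satisfies the weak LDP, and the LDP if all the
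$\cI_j$ are good. The rate function is $\sum_{j}\cI_j(x_j)$ if
$\sum_{i\le j}\cI_i(x_i)\le\sum_{i\le j}p_i\log2$ for every $j$, and
$\infty$ otherwise.
\end{thm}

There are now several intervals to hit at once, so we iterate the
grouping argument. Let $L$ be a finite set, whose elements we call
\emph{bits}, and call the elements of $\{0,1\}^L$ \emph{words}. Let
$L_1,\dots,L_r$ be subsets of $L$, which may overlap in any way. Suppose
that the events $E_j(u)$, for $1\le j\le r$ and $u\in\{0,1\}^{L_j}$, are
independent, with $P(E_j(u))=q_j$. A word $w$ \emph{passes test} $j$ if
$E_j(w|_{L_j})$ occurs.

\begin{lem}\label{repair}
Suppose there are pairwise disjoint sets $D_j\subseteq L_j$ with
$|D_j|=d_j$. Then, outside an event of probability at most
$2^{|L|}\sum_j\exp(-q_j2^{d_j})$, at least $2^{|L|-\sum_jd_j}$ words
pass all the tests.
\end{lem}

\begin{proof}
Let $W_j$ be the event that every word can be made to pass tests
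$1,\dots,j$ by changing only bits in $D_1\cup\dots\cup D_j$. The event
$W_0$ is sure.

Condition on an outcome of the first $j-1$ tests for which $W_{j-1}$
holds, and fix a word $w$. Overwrite its bits in $D_j$ in all $2^{d_j}$
ways. Repair each resulting word within $D_1\cup\dots\cup D_{j-1}$ so
that it passes the first $j-1$ tests, using the first repair in some
fixed order. The repaired words still differ on $D_j\subseteq L_j$, and
they were chosen without looking at test $j$. Hence they pass test $j$
independently, and all of them fail with probability
$(1-q_j)^{2^{d_j}}$. Summing over $w$,
\[
P(W_{j-1}\setminus W_j)\le2^{|L|}\exp(-q_j2^{d_j}).
\]
Now sum over $j$. On $W_r$, every choice of the bits outside
$\bigcup_jD_j$ extends to a word that passes all the tests.
\end{proof}

The GREM was introduced in \cite{D2}; for its free energy see
\cite{CCP,DD}. The closest precedent we know for Lemma \ref{repair} is
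due to Giardin\`a and Starr \cite[Section 3.3]{GS}. By Gaussian
interpolation, they bound the free energy of the Gaussian GREM from
below by that of independent REMs, one for each block. In the lemma the
sets $D_j$ need not be blocks, and no tree is involved.

\section{Bolthausen--Kistler Model (BKM)}

Let $S$ be a finite set of \emph{terms}, each $s\in S$ coming with a
non-empty set $[s]\subseteq I$. Write $\si(s)=(\si_i)_{i\in[s]}$. The
letter $A$ always denotes a non-empty subset of $I$, and
\[
S_A=\{s\in S:[s]\subseteq A\},\qquad c_A=\sum_{i\in A}p_i\log2 .
\]
For $s\in S$, let $(\la_N^s)$ satisfy the LDP on $\R$ with a convex rate
function $\cI_s$. For each $N$ take random variables $\xi(s,\si(s))$,
independent as $s$ and $\si(s)$ vary, those of term $s$ having law
$\la_N^s$. Let $\mu_N$ be the empirical measure of the $2^N$ vectors
$(\xi(s,\si(s)))_{s\in S}$. The BKM is the case where $S$ consists of
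the non-empty subsets of $I$ and $[s]=s$.

\begin{thm}\label{bkm}
Almost surely, $(\mu_N)$ satisfies the weak LDP, and the LDP if all the
$\cI_s$ are good. The rate function is $\sum_s\cI_s(x_s)$ if
$\sum_{s\in S_A}\cI_s(x_s)\le c_A$ for every $A$, and $\infty$
otherwise.
\end{thm}

To use Lemma \ref{repair} we must share out the bits among the terms.
Hall's marriage theorem \cite{H} says that if every subfamily of a
finite list of finite sets has a union with at least as many elements as
the subfamily has members, then distinct elements can be picked, one
from each set in the list.

\begin{lem}\label{hall}
Let $B_1,\dots,B_n$ be disjoint sets of sizes $b_1,\dots,b_n$, and put
$L_s=\bigcup_{i\in[s]}B_i$. If the integers $d_s\ge0$ satisfy
$\sum_{s\in S_A}d_s\le\sum_{i\in A}b_i$ for every $A$, then there are
pairwise disjoint sets $D_s\subseteq L_s$ with $|D_s|=d_s$.
\end{lem}

\begin{proof}
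List $d_s$ copies of each $L_s$. Given a non-empty subfamily, let $A$ be
the union of the sets $[s]$ involved. The subfamily has at most
$\sum_{s\in S_A}d_s$ members, and its union has $\sum_{i\in A}b_i$
elements. So Hall's theorem applies.
\end{proof}

Bolthausen and Kistler \cite{BK} found the inequalities of Theorem
\ref{bkm} in the Gaussian case, and noted how surprising it is that no
others are needed. Hall's theorem supplies a reason. Lemma \ref{hall}
itself is standard, and is a form of the criterion for orienting a graph
with bounded out-degrees \cite{Ha}. Dividing a resource so that a
simultaneous task becomes a succession of single ones is also the idea
of rate splitting in information theory \cite{GRUW}.

\section{Models with External Field}

Keep the setting of Section 4, and let $\ol\si_i$ be the sum of the
spins in $\si_i$. Now $\mu_N$ denotes the empirical measure on
$\R^S\times\R^n$ of the $2^N$ vectors
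\[
\bigl((\xi(s,\si(s)))_{s\in S},\ (\ol\si_i/N)_{i\in I}\bigr).
\]
Put $\cI_0(y)=\frac{1+y}2\log(1+y)+\frac{1-y}2\log(1-y)$ for $|y|\le1$,
and $\cI_0(y)=\infty$ otherwise. By Cram\'er's theorem
\cite[Theorem 2.2.3]{DZ} and $k(i,N)/N\to p_i$, the law of $\ol\si_i/N$
for uniformly chosen $\si_i$ satisfies the LDP with rate function
$p_i\cI_0(\,\cdot\,/p_i)$. For $z=(x,y)\in\R^S\times\R^n$ set
\[
R_A(z)=\sum_{s\in S_A}\cI_s(x_s)+\sum_{i\in A}p_i\cI_0(y_i/p_i),
\qquad
\cJ(z)=\begin{cases}
R_I(z)&\text{if }R_A(z)\le c_A\text{ for all }A,\\
\infty&\text{otherwise.}
\end{cases}
\]
The $R_A$ are convex and lower semicontinuous, so $\cJ$ is a rate
function. Note that $c_I=\log2$.

\begin{thm}\label{main}
Suppose that $k(i,N)/N\to p_i>0$ for all $i$, and that each $(\la_N^s)$
satisfies the LDP with a convex rate function $\cI_s$. Then almost
surely $(\mu_N)$ satisfies the weak LDP with rate function $\cJ$. If all
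the $\cI_s$ are good, then almost surely $(\mu_N)$ satisfies the LDP
with rate function $\cJ$ and is eventually supported in a fixed compact
set.
\end{thm}

The model of \cite[Theorem 5.1]{JR} is the case where $S$ consists of
the non-empty sequences of distinct elements of $I$, and $[s]$ is the
set of entries of $s$. The further hypothesis
$\la_N^s\Rightarrow\delta_0$ made there is not needed.

\begin{proof}
A \emph{box} is a product $\square=\prod_s\Delta_s\times\prod_i\nabla_i$
of open intervals with rational endpoints. Given a box and $N$, put
\[
q_s=\la_N^s(\Delta_s),\qquad V_i=\{\si_i:\ol\si_i/N\in\nabla_i\}.
\]
Let $M_A$ count the tuples $(\si_i)_{i\in A}\in\prod_{i\in A}V_i$ such
that $\xi(s,\si(s))\in\Delta_s$ for all $s\in S_A$. Then
$\mu_N(\square)=2^{-N}M_I$, and $M_I=0$ whenever some $M_A=0$. The mean
of $M_A$ is $m_A=\prod_{i\in A}|V_i|\prod_{s\in S_A}q_s$. The
one-dimensional LDPs, applied factor by factor, give
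\begin{equation}\label{mean}
c_A-\inf_{\square}R_A\le\liminf_N\tfrac1N\log m_A
\le\limsup_N\tfrac1N\log m_A\le c_A-\inf_{\ol\square}R_A .
\end{equation}

\step1 \emph{Almost surely, for all large $N$ and all $A$, we have
$M_A\le N^2m_A$.}

Markov's inequality gives $P(M_A>N^2m_A)\le N^{-2}$, which is summable.

\step2 \emph{Let $C_N=2^n(2N)^{|S|}$. Almost surely, for all large $N$
such that $\min_Am_A\ge C_N$, we have $M_I\ge m_I/C_N$.}

Fix such an $N$, so that all $|V_i|$ and $q_s$ are positive. Put
$b_i=\lfloor\log_2|V_i|\rfloor$ and $d_s=\lceil\log_2(N/q_s)\rceil$.
Since $2^{b_i}\ge|V_i|/2$ and $2^{d_s}\le2N/q_s$,
\begin{equation}\label{bits}
2^{\sum_{i\in A}b_i-\sum_{s\in S_A}d_s}\ge m_A/C_N\ge1
\qquad\text{for all }A.
\end{equation}
Take disjoint sets $B_i$ of $b_i$ bits, and label $2^{b_i}$ elements of
$V_i$ by $\{0,1\}^{B_i}$. A word on $L=\bigcup_iB_i$ then names a
configuration $\si\in\prod_iV_i$, and its restriction to
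$L_s=\bigcup_{i\in[s]}B_i$ names $\si(s)$; both namings are one-to-one.
Let test $s$ ask whether $\xi(s,\si(s))\in\Delta_s$.

By \eqref{bits}, Lemma \ref{hall} provides disjoint sets
$D_s\subseteq L_s$ of sizes $d_s$. We have $|L|\le N$ and
$q_s2^{d_s}\ge N$. So Lemma \ref{repair}, with \eqref{bits} for $A=I$,
gives $P(M_I<m_I/C_N)\le|S|(2/e)^N$, which is summable.

\medskip
There are countably many boxes. Fix a sample point at which Steps 1 and
2 hold for all of them.

\step3 \emph{The lower bound holds for every open set $G$.}

Since $\la_N^s(\R)=1$, each $\cI_s$ has infimum $0$, and so does
$\cI_0$. Choose $z^0$ with $R_I(z^0)<\min_ip_i\log2$; then
$R_A(z^0)<c_A$ for all $A$. Let $z\in G$ have $\cJ(z)<\infty$, and put
$z^t=(1-t)z+tz^0$ for $0<t<1$. By convexity, $R_A(z^t)<c_A$ for all $A$.
For small $t$ there is a box with $z^t\in\square\subseteq G$. By
\eqref{mean} all its $m_A$ grow exponentially, while $C_N$ is a
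polynomial in $N$. Step 2 and \eqref{mean} therefore give
\[
\liminf_N\tfrac1N\log\mu_N(G)\ge-R_I(z^t)\ge-(1-t)\cJ(z)-tR_I(z^0).
\]
Let $t\to0$.

\step4 \emph{The upper bound holds for every compact set $K$, and almost
surely for every closed set if the $\cI_s$ are good.}

Let $a<\inf_K\cJ$ be real. At each $z\in K$, either $R_A(z)>c_A$ for
some $A$, or $R_I(z)>a$. By lower semicontinuity, $z$ lies in a box with
$\inf_{\ol\square}R_A>c_A$ or $\inf_{\ol\square}R_I>a$, respectively. In
the first case $N^2m_A\to0$ by \eqref{mean}. By Step 1 the integer $M_A$
is then eventually $0$, and so is $\mu_N(\square)$. In the second case
Step 1 and \eqref{mean} give
$\limsup_N\frac1N\log\mu_N(\square)\le-a$. Finitely many of these boxes
cover $K$, so the same bound holds for $\mu_N(K)$.

If the $\cI_s$ are good, choose $\rho$ such that $\cI_s(x)>1$ for all
$s$ and $|x|\ge\rho$. As $\log2<1$, the numbers
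$2^N\la_N^s\{|x|\ge\rho\}$ are summable. Hence almost surely $\mu_N$ is
eventually supported in $[-\rho,\rho]^S\times[-1,1]^n$, and the bound
for closed sets follows from the one for compact sets.
\end{proof}

Theorem \ref{bkm} follows by forgetting $y$. Indeed, $\mu_N$ gives equal
mass to $U\times\R^n$ and $U\times[-1,1]^n$ for Borel $U\subseteq\R^S$,
and $\inf_y\cJ(x,y)=\cJ(x,0)$. Theorem \ref{grem} is the case $S=I$,
$[j]=\{1,\dots,j\}$. There the inequality for $A$ follows from the one
for the longest initial segment contained in $A$, and is trivial if
$1\notin A$.

Taking $n=1$ gives Theorem \ref{rem}, apart from the upper bound for
unbounded closed sets $F$ when $\cI$ is not good. We may assume that the
rate function has positive infimum on $F$. Being convex with infimum
$0$, the function $\cI$ tends to $0$ or to $\infty$ at each end of the
line. At an end of the first kind, $F$ is bounded. At an end of the
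second kind, the last argument of Step 4 shows that almost surely some
fixed half-line eventually has no mass. So $F$ can be replaced by a
compact subset.

For the spin glass, let
$H_N(\si)=N\sum_sa_s\xi(s,\si(s))+h\sum_i\ol\si_i$, with real weights
$a_s$ and field $h$. If the $\cI_s$ are good, Theorem \ref{main} and
Varadhan's lemma \cite[Theorem 4.3.1]{DZ} give the free energy of
\cite{JR}: almost surely,
\[
\lim_N\frac1N\log\sum_\si e^{-\beta H_N(\si)}
=\log2-\inf_{x,y}\Bigl\{\beta\sum_sa_sx_s+\beta h\sum_iy_i+\cJ(x,y)\Bigr\}.
\]

\section{Remarks}

\noindent
1. Without goodness the full LDP can fail in Theorems \ref{grem},
\ref{bkm} and \ref{main}, even when all $\la_N^s\Rightarrow\delta_0$.
Take $n=2$ and terms $s,t$ with $[s]=\{1\}$ and $[t]=\{1,2\}$. Give any
other terms the law $\delta_0$. Let
\[
\la_N^s=\delta_{1/N},\qquad
\la_N^t=\bigl(1-\tfrac1N\bigr)\delta_0+\tfrac1N\,\mathrm{Uniform}[0,2N].
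\]
Then $\cI_s$ is $0$ at the origin and $\infty$ elsewhere. Every
non-degenerate subinterval of $[0,\infty)$ eventually has $\la_N^t$-mass
at least a positive constant times $N^{-2}$, so $\cI_t$ is $0$ on
$[0,\infty)$ and $\infty$ elsewhere. Both are convex, and $\cJ=\infty$
on the closed set $F=\{x_sx_t\ge1\}$. However, the probability that all
$2^N$ variables of term $t$ are smaller than $N$ is
$(1-\frac1{2N})^{2^N}$, which is summable. So almost surely
$\mu_N(F)\ge2^{-N}$ eventually, and the upper bound fails for $F$.

\medskip\noindent
2. The proof of Theorem \ref{main} uses convexity only in Step 3, to
make the inequalities strict. This device is standard and appears, for
instance, in \cite{KS}. Suppose instead that each $\cI_s$ vanishes at
$0$, decreases strictly on $(-\infty,0]$ and increases strictly on
$[0,\infty)$. With $z^0=0$ we still have $R_A(z^t)<c_A$ and
$R_I(z^t)\le R_I(z)$. So the proof also covers the non-convex extension
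mentioned in \cite[Section 6]{JR}.

\medskip\noindent
3. When all the $m_A$ grow exponentially, the variance calculation of
\cite{JR} gives the finer statement $M_I/m_I\to1$. Steps 1 and 2 locate
$M_I$ only within polynomial factors of $m_I$, which is all that the LDP
requires.

\end{document}
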